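# Singular Control of Cash When the Ellsberg Urns Are Filled in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sided singular control of a Brownian cash flow with convex holding costs and proportional adjustment costs. The drift may follow any path in an interval of half-length $\kappa$. Unlike under $\kappa$-ignorance, it does not respond to realized shocks. We prove that a constant control band is strictly dominated unless it contains the optimal band for some known constant drift in the interval: a single alternative policy is cheaper under every drift path. The band prescribed by $\kappa$-ignorance fails this test for every $\kappa>0$. We then solve the maxmin problem asymptotically for symmetric data, small $\kappa$ and a discount rate $O(\kappa^2)$. The ambiguity premium is of order $\kappa^2$ rather than $\kappa$. The maxmin cost per unit time is attained, up to $o(\kappa^3)$, by a band of unchanged width that follows an explicit moving-average signal.

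*Keywords:* Singular control, Ambiguity, Admissibility, Moving averages

## 1. Introduction

A firm that pays both for holding cash and for adjusting it must decide how far to let its balance wander. When cash flow is a Brownian motion with known drift, the answer is a control band (Harrison and Taksar, 1983). Archankul, Ferrari, Hellmann and Thijssen (2023), henceforth AFHT, ask how ambiguity about the drift changes this band. They combine the maxmin preferences of Gilboa and Schmeidler (1989) with the $\kappa$-ignorance of Chen and Epstein (2002). In the symmetric case they find that the band narrows, and they relate this to the evidence of Breuer et al. (2017). They compare their manager to someone who draws from a fresh Ellsberg urn at each instant, and leave open the case of a single urn.

Under $\kappa$-ignorance, however, each urn may be filled after the earlier draws have been seen. The worst case in AFHT uses this freedom: its drift is high exactly when past shocks have left the firm with too much cash. A manager who is unsure about demand or the business cycle need not believe in such feedback. She may allow the urns to differ arbitrarily, yet hold that they were all filled in advance.

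This paper studies that manager. The drift is an unknown function of time with values in an interval, and no persistence or regularity is assumed. We obtain two main results.

First, the $\kappa$-ignorance band is strictly dominated (Theorem 1). One policy has a lower expected cost under *every* drift path, by a uniform margin. This holds for every positive level of ambiguity, with convex holding costs and no symmetry assumption. More generally, a constant band is dominated whenever it contains none of the classical bands for drifts in the interval. Hence no preference that respects strict dominance can select such a band, whatever its attitude to ambiguity.

Second, we find what a maxmin manager should do instead, for symmetric data, small $\kappa$ and a discount rate $O(\kappa^2)$ (Theorem 2). For the symmetric costs of AFHT, this is the limit of small adjustment costs. The manager keeps the classical width, and shifts the band against the gap between cumulative cash flow and its moving average. She thus extrapolates from past urns although nothing links them. The reason is that a drift which changes sign quickly does little harm, while one which persists can be detected.

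We also show that a Bayesian who faces a single urn has an inaction region containing the classical band for her mean drift (Proposition 1).

Apart from AFHT, the closest work falls into two groups. Chakraborty et al. (2023) and Azze et al. (2026) study robust singular control in which nature reacts to the state. Federico et al. (2023) and Archankul and Thijssen (2025) let the manager learn a constant drift, under a two-point prior and under smooth ambiguity with Gaussian priors, respectively. Mueller et al. (2026) argue that uncertainty about an exogenous process should not fade with time, and model it by a specified stationary latent process. In our model the persistence of the drift is chosen by nature.

The distinction between oblivious and adaptive opponents is standard in online learning (Cesa-Bianchi and Lugosi, 2006). Finite examples in which sequential maxmin choice produces a dominated plan appear in Seidenfeld (2004) and Al-Najjar and Weinstein (2009). To our knowledge, neither of our theorems has a precedent in singular control.

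Section 2 sets out the model, and Section 3 proves the dominance theorem. Section 4 gives the maxmin policy. Section 5 compares the urn models, and Section 6 evaluates the results for the costs of AFHT. The asymptotic proofs are in the Appendix.

## 2. A Cash-Management Model with an Exogenous Drift

We measure cash in units that make the volatility equal to one. Fix $\alpha\in\mathbb R$ and $\kappa>0$, and put $I=[\alpha-\kappa,\alpha+\kappa]$. Let $\Theta$ be the set of Borel functions $\theta:[0,\infty)\to I$. Under $\mathsf P^\theta$, cumulative cash flow is
$$Y_t=\int_0^t\theta_s\,ds+B_t,$$
where $B$ is a standard Brownian motion. The manager observes only $Y$.

A *policy* $\xi=(L,U)$ is a pair of non-decreasing right-continuous processes adapted to $Y$, with $L_{0-}=U_{0-}=0$. The cash balance is $X=x+Y+L-U$, and the expected cost is
$$J(x,\theta,\xi)=\mathsf E^\theta\int_{[0,\infty)}e^{-\rho t}\big(c(X_t)\,dt+\ell\,dL_t+u\,dU_t\big),$$
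where $\rho,\ell,u>0$. The *band policy* $\xi^{a,b}$ moves cash to the nearest point of $[a,b]$ and then reflects it at $a$ and $b$.

**Assumption 1.** The function $c\ge0$ is convex, of polynomial growth and $C^2$ away from zero. Moreover $c(0)=0$, $c'(+\infty)>\rho u$ and $c'(-\infty)<-\rho\ell$.

This assumption holds throughout. Write $V(x,\theta)=\inf_\xi J(x,\theta,\xi)$, and write $V_m(x)$ when $\theta\equiv m$.

We use the classical solution for a constant drift (Harrison and Taksar, 1983; on the whole line, Baurdoux and Yamazaki, 2015). There are $a_m<b_m$ such that $\xi^{a_m,b_m}$ is optimal. The function $V_m$ is convex and $C^2$. Its slope is $-\ell$ on $(-\infty,a_m]$, is $u$ on $[b_m,\infty)$, and lies strictly between these values elsewhere. Finally,
$$\tfrac12V_m''+mV_m'-\rho V_m+c=0\quad\text{on }[a_m,b_m].\tag{1}$$
We call $[a_m,b_m]$ the *classical band* for $m$.

The maxmin cost, evaluated at time zero, is
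$$V^*(x)=\inf_\xi\sup_{\theta\in\Theta}J(x,\theta,\xi).$$
Allowing random $I$-valued drifts that are independent of $B$ would not change $V^*$, since their costs are averages over $\Theta$.

Under $\kappa$-ignorance, $\theta$ may be any $I$-valued progressively measurable functional of $Y$. We denote the resulting value by $V^{\rm ig}$. The following definition restates Conditions 1–3 of Theorem 1 in AFHT, with the band taken to be the inaction region.

**Definition 1.** An interval $[\underline x,\overline x]$ is a *$\kappa$-ignorance band* if it carries a convex $C^2$ function $\varphi$ such that
$$\tfrac12\varphi''+\alpha\varphi'+\kappa|\varphi'|-\rho\varphi+c=0,\tag{2}$$
with $\varphi'(\underline x)=-\ell$, $\varphi'(\overline x)=u$, $\varphi''(\underline x)=\varphi''(\overline x)=0$, and $-\ell<\varphi'<u$ in the interior.

## 3. A General Dominance Theorem

**Theorem 1.** *Let Assumption 1 hold.*

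*(i) Let $a<b$, and suppose that $[a,b]$ contains no classical band $[a_m,b_m]$ with $m\in I$. Then, for every $x$, there are a policy $\hat\xi$ with bounded cash balance and a number $\eta>0$ such that*
$$J(x,\theta,\hat\xi)\le J(x,\theta,\xi^{a,b})-\eta\qquad\text{for all }\theta\in\Theta.$$

*(ii) Every $\kappa$-ignorance band satisfies the hypothesis of (i).*

**Remark 1.** The theorem is consistent with the optimality result of AFHT, whose priors include reacting drifts. It shows that those priors are indispensable for that result. The hypothesis in (i) cannot be dropped, since a classical band is optimal when $\theta\equiv m$.

**Remark 2.** The margin $\eta$ constructed below can be very small. Proposition 2 gives an explicit margin in the symmetric case with small $\kappa$.

Put $g_+(x)=c(x)-\rho ux$ and $g_-(x)=c(x)+\rho\ell x$. Define
$$\Lambda_+(x,m)=c(x)+um-\rho V_m(x),\qquad \Lambda_-(x,m)=c(x)-\ell m-\rho V_m(x).$$
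These quantities will bound the cost per unit time of postponing an adjustment.

**Lemma 1.** *(a) The function $m\mapsto V_m(x)$ is convex and Lipschitz. If $\theta\in\Theta$ and $m=\tau^{-1}\int_1^{1+\tau}\theta_t\,dt$, then*
$$\frac1\tau\int_1^{1+\tau}V(x,\theta_{t+\cdot})\,dt\ge V_m(x)-\frac C\tau,$$
*where $C$ does not depend on $x$, $\theta$ or $\tau$.*

*(b) We have $\Lambda_+(x,m)\le g_+(x)-g_+(b_m)$, with equality for $x\ge b_m$, and $g_+'(b_m-)>0$. The mirror statements hold for $\Lambda_-$, $g_-$ and $a_m$.*

**Proof.** (a) For fixed $\theta$, the processes $Y$ and $B$ generate the same filtration. On $B$-adapted policies the cost is jointly convex in $(x,\theta,L,U)$, so $V$ is jointly convex. A change of drift can be offset by adjustments, so
$$|V(x,\theta)-V(x,\theta')|\le(\ell\vee u)\int_0^\infty e^{-\rho s}|\theta_s-\theta'_s|\,ds.$$
The averaged path $s\mapsto\tau^{-1}\int_1^{1+\tau}\theta_{t+s}\,dt$ is within $2\kappa s/\tau$ of $m$. Jensen's inequality gives the claim.

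(b) Let $e(x)=V_m(x)-V_m(b_m)-u(x-b_m)$. This is positive below $b_m$ and zero above. By (1), $\Lambda_+(b_m,m)=0$, and hence
$$\Lambda_+(x,m)=g_+(x)-g_+(b_m)-\rho e(x).$$
On $[a_m,b_m]$ we also have $\frac12e''+me'-\rho e=g_+(b_m)-g_+$. If $g_+'(b_m-)\le0$, the right side is non-positive there. Since $e(b_m)=e'(b_m)=0$, this contradicts Hopf's lemma. ∎

**Proof of Theorem 1.** We first construct two trial policies, one for each barrier, which together beat the band on average over starting dates. We then launch them on events whose probability is almost independent of the drift. All error terms are uniform in $\theta$.

**1. Weights for the two barriers.** Let $x_+$ minimize $g_+$ on $[b,\infty)$, and let $x_-$ minimize $g_-$ on $(-\infty,a]$. For each $m\in I$, either $b<b_m$ or $a>a_m$. Lemma 1(b) therefore gives
$$\min\{\Lambda_+(x_+,m),\Lambda_-(x_-,m)\}<0.$$
Both functions are continuous and concave in $m$. By the minimax theorem, there are weights $\omega_\pm\ge0$ with sum one, and $\eta_0>0$, such that
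$$\sum_\pm\omega_\pm\Lambda_\pm(x_\pm,m)\le-\eta_0\qquad\text{for all }m\in I.\tag{3}$$
After moving $x_\pm$ slightly and reducing $\eta_0$, we may assume that $x_+>b$ and $x_-<a$.

**2. The cost of the band.** Let $W(t,y)=J(y,\theta_{t+\cdot},\xi^{a,b})$. Itô's formula for $(X-\frac{a+b}2)^2$ bounds the expected discounted adjustments, so $W$ is uniformly bounded for $y\in[a,b]$. Its slope in $y$ is $u$ above $b$ and $-\ell$ below $a$.

Run the band policy from two points of $[a,b]$ with the same cash flow. The gap between the balances never increases. Until it closes, it falls by the payouts from the upper balance and the injections into the lower one. The realized costs therefore differ by at most a constant times the initial gap. In particular, $W$ is uniformly Lipschitz in $y$.

Now take the starting points $b-\delta$ and $b$. With probability tending to one as $\delta\downarrow0$, the cash flow rises by $\delta$ before time $\delta$ and before the lower balance reaches $a$. On that event the costs differ by $u\delta+O(\delta^2)$. Hence, uniformly in $t$,
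$$W(t,b-\delta)=W(t,b)-u\delta+o(\delta).\tag{4}$$

**3. Trial policies.** Starting from $x_+$, let $\xi^1$ use the band $[b,2x_+-b]$ for a short time $s$, and the band $[a,b]$ afterwards. Its expected adjustments before time $s$ are $o(s)$. Thus
$$J(x_+,\theta_{t+\cdot},\xi^1)=s\,c(x_+)+e^{-\rho s}\Big(W(t+s,x_+)+u\int_t^{t+s}\theta_r\,dr\Big)+o(s).$$
Subtract $W(t,x_+)$ and average over $t\in[1,1+\tau]$. Shifting the time argument of $W$ changes the average by $O(s/\tau)$. Since $W(t,\cdot)\ge V(\cdot,\theta_{t+\cdot})$, Lemma 1(a) yields
$$\frac1\tau\int_1^{1+\tau}\big[J(x_+,\theta_{t+\cdot},\xi^1)-W(t,x_+)\big]dt\le s\Big[\Lambda_+(x_+,m)+\frac C\tau\Big]+o(s),\tag{5}$$
where $m$ is the mean of $\theta$ on $[1,1+\tau]$.

For small $\lambda>0$, define $\delta$ by $(1-\lambda)\delta=\lambda(x_+-b)$. Let $\xi^2$ be the band policy $\xi^{a,b}$ started from $b-\delta$. We use $\xi^+=\lambda\xi^1+(1-\lambda)\xi^2$ from the initial balance $\lambda x_++(1-\lambda)(b-\delta)=b$. By convexity and (4), its excess cost satisfies
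$$e_+(t):=J(b,\theta_{t+\cdot},\xi^+)-W(t,b)\le\lambda\big[J(x_+,\theta_{t+\cdot},\xi^1)-W(t,x_+)\big]+o(\lambda).$$

Construct $\xi^-$ and $e_-$ at $a$ in the same way. Choose $\tau$ large, then $s$ small, then $\lambda$ small. By (3) and (5), there is $\eta_1>0$ such that
$$\sum_\pm\omega_\pm\frac1\tau\int_1^{1+\tau}e_\pm(t)\,dt\le-\eta_1\qquad\text{for all }\theta\in\Theta.\tag{6}$$
The policies $\xi^\pm$ do not depend on $\theta$, and the functions $e_\pm$ are uniformly bounded.

**4. Launching the trials.** Let $d=b-a$. For $t\in[1,1+\tau]$ and $0<\epsilon\le\frac12$, define
$$A_\pm(t,\epsilon)=\big\{|Y_{t-\epsilon}-Y_{t-2\epsilon}\pm d|\le\epsilon,\ \ |Y_t-Y_{t-\epsilon}\mp d|\le\epsilon\big\}.$$
On $A_+$, cash flow drops quickly by $d$ and then recovers. Let $p_\epsilon>0$ be the common probability of these events under zero drift. Comparing Gaussian densities gives
$$\mathsf P^\theta(A_\pm)=p_\epsilon\exp\big(\pm d\,H_\epsilon(t)+O(\epsilon)\big),\qquad H_\epsilon(t)=\frac1\epsilon\int_{t-\epsilon}^t\theta_r\,dr-\frac1\epsilon\int_{t-2\epsilon}^{t-\epsilon}\theta_r\,dr.$$

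Given $A_+$, the path of $Y$ on $[t-\epsilon,t]$ is a line rising by $d$, plus a Brownian bridge, plus $O(\epsilon)$. The line alone would take any balance in $[a,b]$ to $b$. The reflection map on $[a,b]$ is Lipschitz in the supremum norm (Kruk et al., 2007). Hence, under the band policy, $\mathsf E^\theta[b-X_t\mid A_+]=O(\sqrt\epsilon)$.

Let $\xi^{t,\epsilon,+}$ follow the band, with one exception. On $A_+(t,\epsilon)$ it moves cash to $b$ at time $t$, and then applies $\xi^+$ to the subsequent increments of $Y$. Define $\xi^{t,\epsilon,-}$ likewise. Since $Y$ has independent increments under $\mathsf P^\theta$,
$$J(x,\theta,\xi^{t,\epsilon,\pm})-J(x,\theta,\xi^{a,b})=e^{-\rho t}p_\epsilon\Big[e_\pm(t)+O\big(|H_\epsilon(t)|+\sqrt\epsilon\big)\Big].\tag{7}$$

**5. Averaging over time scales.** A bounded drift cannot oscillate strongly at all scales. Indeed, on $[1,1+\tau]$ the function $H_\epsilon$ is the convolution of $\theta1_{[0,1+\tau]}$ with $\epsilon^{-1}\psi(\cdot/\epsilon)$, where $\psi=1_{[0,1]}-1_{[1,2]}$. The Fourier transform satisfies $|\hat\psi(z)|\le\min\{|z|,4/|z|\}$. So $\sum_j|\hat\psi(2^{-j}z)|^2$ is bounded, and Plancherel's theorem gives
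$$\sum_{j\ge1}\int_1^{1+\tau}H_{2^{-j}}(t)^2\,dt\le C.\tag{8}$$

Let $\hat\xi$ be the average of the policies $\xi^{t,2^{-j},\pm}$ over $t\in[1,1+\tau]$, $1\le j\le n$ and both signs, with weights proportional to $\omega_\pm e^{\rho t}/p_{2^{-j}}$. This is a policy with bounded cash balance. By Jensen's inequality, (6)–(8) and Cauchy–Schwarz,
$$J(x,\theta,\hat\xi)-J(x,\theta,\xi^{a,b})\le C_n\big(-\eta_1+Cn^{-1/2}\big).$$
Here $C_n>0$ is a normalizing constant that does not depend on $\theta$. Taking $n$ large proves (i).

**6. Proof of (ii).** Suppose that $[a_m,b_m]\subseteq[\underline x,\overline x]$ for some $m\in I$. Let
$$k(p)=(\alpha-m)p+\kappa|p|,\qquad k^*=\max\{k(u),k(-\ell)\}.$$
Since $\kappa>0$, we have $k^*>0$, and $k<k^*$ on $(-\ell,u)$. Apply Itô's formula to $\varphi$ along the classical band policy with drift $m$. By (2), for $y\in[a_m,b_m]$,
$$\varphi(y)\le V_m(y)+\mathsf E\int_0^\infty e^{-\rho t}k(\varphi'(X_t))\,dt<V_m(y)+k^*/\rho.$$

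Suppose that $k^*=k(u)$; the other case is symmetric. Since $\varphi'\le u=V_m'$ on $[b_m,\overline x]$, we obtain $\rho\varphi(\overline x)<\rho V_m(\overline x)+k(u)$. But (2) at $\overline x$ reads $\rho\varphi(\overline x)=c(\overline x)+um+k(u)$. Thus $\Lambda_+(\overline x,m)<0$. This contradicts Lemma 1(b), because $\overline x\ge b_m$. ∎

## 4. The Maxmin Policy with Symmetric Costs

We now look for the best policy in the symmetric case.

**Assumption 2.** We have $\alpha=0$, $u=\ell$ and $x=0$. The function $c$ is even and positive away from zero. We fix $c$, $\ell$ and a constant $r_0$, and let $\kappa\downarrow0$ with $0<\rho\le r_0\kappa^2$.

From now on, $O$ and $o$ terms are uniform in $\rho$, in the drift path and in the policy. We write $J(\theta,\xi)$ for $J(0,\theta,\xi)$.

Define $b>0$ and the function $h$ by
$$\ell=2\int_0^b\big(c(b)-c(y)\big)dy,\qquad h''=2\big(c(b)-c\big),\qquad h(0)=h'(0)=0.$$
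Put $v=h'$ and $w=h''$, so that $v(\pm b)=\pm\ell$. Write $\overline f$ for the mean of $f$ over $[-b,b]$. We need the constants
$$K_0=\frac1{2b}\int_{-b}^bw(y)(b^2-y^2)\,dy,\qquad K_1=\frac1{12b}\int_{-b}^bw(y)(b^2-y^2)(5b^2-y^2)\,dy,$$
$$\chi=\frac{\ell}{c'(b)},\qquad G=\frac{\ell\chi}{2b},\qquad T=\frac1\kappa\sqrt{\frac{3K_1}G}.$$

Set $Y_s=0$ for $s<0$ and $\phi(r)=(1-r/T)^+$. The manager's signal is
$$\mu_t=\kappa^2\Big(Y_t-\frac1T\int_{t-T}^tY_s\,ds\Big)=\kappa^2\int_0^t\phi(t-s)\,dY_s.$$
The *moving-average policy* $\xi^{\rm MA}$ reflects cash in the moving band
$$[-b-\chi\mu_t,\ b-\chi\mu_t].$$
Equivalently, $X+\chi\mu$ is the reflection of $Y+\chi\mu$ in $[-b,b]$.

To measure how far another policy is from this one, we use the bounded signal $M_t=\kappa\tanh(\mu_t/\kappa)$, which agrees with $\mu_t$ to leading order. Put $d_\pm(t)=|X_t\mp b+\chi M_t|\wedge1$. In integrals against $dL$ or $dU$, a function of $X$ is integrated along the segment traversed at each jump.

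**Theorem 2.** *Let Assumptions 1 and 2 hold, and put*
$$\Gamma_0=c(b)-\rho\overline h,\qquad \Gamma=\Gamma_0+K_0\kappa^2-2\sqrt{GK_1/3}\;\kappa^3.$$

*(i) Without ambiguity, $\rho V_0(0)=\Gamma_0+O(\kappa^4)$.*

*(ii) The moving-average policy satisfies $\rho J(\theta,\xi^{\rm MA})\le\Gamma+o(\kappa^3)$ for all $\theta\in\Theta$.*

*(iii) There are a constant $c_0>0$ and, for each $\kappa$, a prior $\Pi$ on $\Theta$ such that every policy satisfies*
$$\int\rho J(\theta,\xi)\,\Pi(d\theta)\ge\Gamma+c_0\mathcal R(\xi)-o(\kappa^3),$$
*where*
$$\mathcal R(\xi)=\rho\,\mathsf E^\Pi\int_{[0,\infty)}e^{-\rho t}\big(d_+^2\,dU+d_-^2\,dL\big).$$

*In particular, $\rho V^*(0)=\Gamma+o(\kappa^3)$.*

**Proof.** See the Appendix. ∎

**Remark 3.** Part (iii) shows that the moving average is necessary as well as sufficient. A policy that is maxmin up to $o(\kappa^3)$ has $\mathcal R=o(\kappa^3)$. Under $\Pi$ it therefore intervenes, in mean square, within $o(\kappa^{3/2})$ of the barriers $\pm b-\chi M_t$. The barriers themselves fluctuate on the scale $\kappa^{3/2}$.

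**Remark 4.** Under $\Pi$, nature holds the drift at $\pm\kappa$ for spells of length $T$, with independent signs and hidden switching dates. Switching reduces the damage by about $K_1\kappa^2/T$. Persistence lets the manager save about $G\kappa^4T/3$. The window $T$ minimizes the sum of these two terms.

## 5. Comparison of the Urn Models

We first consider the single urn. Theorem 1 already covers it, because constant drifts belong to $\Theta$. For a manager who learns, the same waiting argument gives more. The next result needs only Assumption 1.

**Proposition 1 (A single urn).** *Let the drift be constant, with a prior $\pi$ on $I$ of mean $m$. Put $V_\pi(x)=\inf_\xi\int J(x,\theta,\xi)\,\pi(d\theta)$. On $(a_m,b_m)$, the one-sided slopes of $V_\pi$ lie strictly between $-\ell$ and $u$.*

**Proof.** The function $V_\pi$ is convex, with slopes in $[-\ell,u]$. Suppose that its slope is $u$ on $[y,\infty)$ for some $y<b_m$.

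Start from $x>y$ and wait for a time $s$. Then move to $y$, and apply a nearly optimal policy for $y$ to the subsequent increments. These increments have the same law as $Y$. Hence
$$V_\pi(x)\le s\,c(x)+e^{-\rho s}\big(V_\pi(y)+u(x-y+ms)\big)+o(s).$$
Since $V_\pi(y)+u(x-y)=V_\pi(x)$, letting $s\downarrow0$ gives
$$c(x)+um\ge\rho V_\pi(x)\ge\rho\int V_\theta(x)\,\pi(d\theta)\ge\rho V_m(x).$$
So $\Lambda_+(x,m)\ge0$ for all $x>y$. This contradicts Lemma 1(b) for $x$ just below $b_m$. The lower barrier is treated in the same way. ∎

Every posterior is again a prior on $I$. At each date, therefore, the inaction region contains the classical band for the posterior mean. Azoury and Miller (1984) make a related comparison of Bayesian and non-Bayesian ordering levels in discrete time.

Next we compare with $\kappa$-ignorance.

**Proposition 2 (Reacting urns).** *Let Assumptions 1 and 2 hold.*

*(a) We have $\rho V^{\rm ig}(0)=c(b)+\kappa\,\overline{|v|}+O(\kappa^2)$.*

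*(b) If $b'=b+O(\kappa)$, then for all $\theta\in\Theta$,*
$$\rho J(\theta,\xi^{-b',b'})-\rho J(\theta,\xi^{-b,b})=\frac{c'(b)}{2b}(b-b')^2+O(\kappa^3).$$

**Proof.** See the Appendix. ∎

Thus the whole first-order premium comes from nature's ability to react. Without that ability, a first-order narrowing of the band causes the same leading loss under every drift path.

## 6. Managerial Implication

Take the symmetric model of AFHT. It has volatility $\sigma$, drift in $[-\kappa\sigma,\kappa\sigma]$, holding cost $\hat c|x|$ and $u=\ell$. Start from zero cash, fix $\sigma,\kappa,\rho,\hat c$, and let $\ell\downarrow0$. Put
$$b=\sigma\sqrt{\ell/\hat c},\qquad\varepsilon=\kappa\sqrt{\ell/\hat c}.$$

Measure cash in units of $b$, time in units of $\ell/\hat c$, and cost per unit time in units of $\hat cb$. The problem then has $c=|x|$, $\ell=1$, ambiguity $\varepsilon$ and discount rate $(\rho/\kappa^2)\varepsilon^2$. Assumption 2 holds, and
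$$K_0=\tfrac56,\qquad K_1=\tfrac{61}{90},\qquad\chi=1,\qquad G=\tfrac12,\qquad\overline{|v|}=\tfrac23.$$

For the solution in AFHT, the function $\varphi$ in (2) is the even, $1$-Lipschitz function $V^{\rm ig}$. Evaluating (2) at the barrier and using Proposition 2(a) gives the half-width $1-\varepsilon/3+O(\varepsilon^2)$. In the original units the two models compare as follows.

| | $\kappa$-ignorance | Urns filled in advance |
|---|---|---|
| Premium per unit time, divided by $\hat cb$ | $\frac23\varepsilon+O(\varepsilon^2)$ | $\frac56\varepsilon^2-\sqrt{61/135}\,\varepsilon^3+o(\varepsilon^3)$ |
| Half-width of the band | $b\,(1-\varepsilon/3+O(\varepsilon^2))$ | $b$ |
| Center of the band | $0$ | $-\varepsilon^2\big(Y_t-\frac1T\int_{t-T}^tY_s\,ds\big)$ |

The window is $T=\sqrt{61/15}\;b/(\kappa\sigma)$. This is within one percent of the time that the largest drift needs to cross the band.

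If the drift does not react, a manager who adopts the $\kappa$-ignorance band does worse than one who keeps $[-b,b]$. By Proposition 2(b), she pays an extra $\hat cb\,(\varepsilon^2/18+O(\varepsilon^3))$ per unit time under every drift path. Before narrowing its band, a firm should therefore ask whether its drift can depend on its own past shocks.

## 7. Conclusion

For Brownian cash flows with convex holding costs, ambiguity about an exogenous drift never justifies the $\kappa$-ignorance band. It also never justifies any other constant band that contains no classical one. In the symmetric regime of Assumption 2, the maxmin response is to keep the width and move the band with recent cash flow.

Three limits should be noted. Theorem 1 concerns constant bands, and we do not know whether it extends to all policies that confine cash to such a band. Theorem 2 is asymptotic, and the exact maxmin policy remains open. Finally, our set of priors is not rectangular in the sense of Epstein and Schneider (2003), so the maxmin policy is a plan chosen at time zero.

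## Appendix. Proofs of Theorem 2 and Proposition 2

Assumptions 1 and 2 hold throughout, and $\kappa$ is small. We use Itô's formula with corrector functions, as is usual in small-cost asymptotics (see Soner and Touzi, 2013).

### A.1 Preliminaries

Write $d\xi=dL-dU$ and $|d\xi|=dL+dU$. Define the discounted averages
$$\langle f\rangle=\rho\,\mathsf E\int_0^\infty e^{-\rho t}f_t\,dt,\qquad\langle f\,dA\rangle=\rho\,\mathsf E\int_{[0,\infty)}e^{-\rho t}f_t\,dA_t.$$
If $\Psi_{0-}=0$ and $d\Psi=f\,dt+dA+\varsigma\,dB$, then $\langle f\rangle+\langle dA\rangle=\rho\langle\Psi\rangle$. In every application below, $\Psi$ and $\varsigma$ have second moments bounded in time.

Taking $\Psi=f(X)$ with $f(0)=0$ gives the cost identity
$$\rho J=\big\langle(c+\tfrac12f''-\rho f)(X)\big\rangle+\langle\theta f'(X)\rangle+\big\langle(\ell+f'(X))\,dL\big\rangle+\big\langle(\ell-f'(X))\,dU\big\rangle.\tag{A1}$$

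Given $\theta\in\Theta$, the signal is Gaussian, and
$$d\mu=\kappa^2dB+\kappa^2\big(\theta_t-(Y_t-Y_{t-T})/T\big)dt.$$
Its drift is $O(\kappa^{5/2})$ in every $L^p$ with $p<\infty$. Since $T\asymp1/\kappa$ and $\rho T=O(\kappa)$,
$$\mathsf E\mu_t=O(\kappa^2),\qquad\|\mu_t\|_p=O(\kappa^{3/2}),\qquad\langle\mu^2\rangle=\kappa^4T/3+O(\kappa^4).\tag{A2}$$

Let $P_r$ be the semigroup of Brownian motion reflected in $[-b,b]$. Let $Q_r$ be the semigroup killed at the exit time $\zeta$ from this interval. Since $(P_rv)'=Q_rw$ and $Q_r$ is symmetric,
$$K(r):=\overline{(P_rv)'}=\frac1{2b}\int_{-b}^bw(y)\,\mathsf P_y(\zeta>r)\,dy.$$
This function is positive, decreasing and exponentially decaying. The moments $\mathsf E_y\zeta=b^2-y^2$ and $\mathsf E_y\zeta^2=(b^2-y^2)(5b^2-y^2)/3$ give
$$\int_0^\infty K(r)\,dr=K_0,\qquad\int_0^\infty rK(r)\,dr=K_1.$$

**Lemma 2.** *Let $Z$ be the reflection in $[-b,b]$ of $\nu B_t+\int_0^t\beta_s\,ds$, where $\nu=1+O(\kappa)$ is constant and $\beta$ is adapted. Suppose that $\sup_t\|\beta_t-\theta_t\|_2\le\eta=O(\kappa^2)$ for some $\theta\in\Theta$. There is $\lambda>0$, depending only on $b$, such that the following hold uniformly over continuous $f$ with $|f|\le1$.*

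*(a) If $f$ is odd, then $\mathsf Ef(Z_t)=O(\kappa)$.*

*(b) If $f$ is even, then $\mathsf Ef(Z_t)=\overline f+O(\kappa^2+e^{-\lambda t})$.*

*(c) We have $\mathsf Ev(Z_t)=\int_0^tK(r)\theta_{t-r}\,dr+O(\eta+\kappa|\nu-1|+\kappa^3+\kappa e^{-\lambda t})$.*

**Proof.** Put $f_r=(P_{\nu^2r}f)'$, which has the parity opposite to $f$. For a suitable $\lambda$, the standard heat kernel bounds on an interval give
$$\|f_r\|_\infty\le Cr^{-1/2}e^{-2\lambda r}\|f\|_\infty,\qquad |P_{\nu^2t}f(0)-\overline f|\le Ce^{-\lambda t}\|f\|_\infty.$$
For Lipschitz $f$, also $\|f_r\|_\infty\le Ce^{-2\lambda r}\|f'\|_\infty$. Since $f_r(\pm b)=0$, Itô's formula yields
$$f(Z_t)=P_{\nu^2t}f(0)+\int_0^tf_{t-s}(Z_s)\,(\nu\,dB_s+\beta_s\,ds).\tag{A3}$$
This holds for Lipschitz $f$. By uniform approximation, it holds in expectation for continuous $f$.

For odd $f$ the first term vanishes, which gives (a). Because $\theta$ is deterministic,
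$$\mathsf E[f_r(Z_s)\beta_s]=\theta_s\,\mathsf Ef_r(Z_s)+O(\eta\|f_r\|_\infty).$$
For even $f$, applying (a) to $f_r$ gives (b). For $f=v$, applying (b) to $v_r$ gives (c) with $K(\nu^2r)$ in place of $K(r)$. Since $K$ is monotone, these two kernels differ by $K_0|1-\nu^{-2}|$ in $L^1$. ∎

We summarize a drift path by the function
$$D(r)=\rho\int_0^\infty e^{-\rho t}\big(1-\kappa^{-2}\theta_t\theta_{t+r}\big)dt\in[0,2].$$
Then $\langle\theta_t\theta_{t-r}1_{t\ge r}\rangle=\kappa^2e^{-\rho r}(1-D(r))$.

Write $\xi^0=\xi^{-b,b}$. Use (A1) with $f=h$, for which $c+\frac12h''=c(b)$. Lemma 2 with $\nu=1$ and $\eta=0$ gives
$$\rho J(\theta,\xi^0)=\Gamma_0+K_0\kappa^2-\kappa^2\int_0^\infty KD\,dr+O(\kappa^4).\tag{A4}$$

### A.2 Proof of Theorem 2(ii)

Let $S=\chi\mu$ and $q=\chi\kappa^2$. Under $\xi^{\rm MA}$, the process $Z=X+S$ satisfies the hypotheses of Lemma 2 with $\nu=1+q$ and $\eta=O(\kappa^{5/2})$. We evaluate (A1) with $f=h$. By Lemma 2(b) and (A2), its first term is $\Gamma_0+O(\kappa^{7/2})$.

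**1. The adjustment terms.** Adjustments occur at $\pm b-S$. For some $p\ge3$, both integrands equal $c'(b)S^2+O(|S|^3+|S|^p)$.

For $j\ge2$, apply Itô's formula to $|S|^jZ^2$. The reflection contributes $-2b|S|^j|d\xi|$, and the quadratic variation of $Z$ contributes $\nu^2|S|^j\,dt$. The largest remaining term is the cross variation, of size $q|S|^{j-1}$. Thus
$$2b\,\langle|S|^j|d\xi|\rangle=\langle|S|^j\rangle+O(\kappa^{(3j+1)/2}).$$
Since $c'(b)\chi^2=2bG$, the adjustment terms sum to $G\kappa^4T/3+O(\kappa^{7/2})$.

**2. The drift term.** Taylor's formula gives
$$\mathsf Ev(X_t)=\mathsf Ev(Z_t)-\mathsf E[S_tw(Z_t)]+O(\kappa^3).$$
Multiply (A3) for $f=w$ by $S_t=\mathsf ES_t+q\int_0^t\phi(t-s)\,dB_s$ and take expectations:
$$\mathsf E[S_tw(Z_t)]=P_{\nu^2t}w(0)\,\mathsf ES_t+q\nu\int_0^t\phi(t-s)\,\mathsf Ew_{t-s}(Z_s)\,ds+O(\kappa^{5/2}).$$
The functions $w_r$ are odd, so the middle term is $O(\kappa^3)$. The first term is $\overline w\,\mathsf ES_t+O(\kappa^2e^{-\lambda t})$. Now $\overline w=\ell/b$, so $\overline wq=2G\kappa^2$. With Lemma 2(c) we obtain
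$$\langle\theta v(X)\rangle=\kappa^2\int_0^\infty K(1-D)\,dr-2G\kappa^4\int_0^T\phi\,(1-D)\,dr+O(\kappa^{7/2}).$$

The definition of $T$ gives $2G\kappa^2=6K_1/T^2$ and $\frac23G\kappa^4T=2\sqrt{GK_1/3}\,\kappa^3$. Collecting terms,
$$\rho J(\theta,\xi^{\rm MA})=\Gamma+\kappa^2\Big(K_1A-\int_0^\infty KD\,dr\Big)+O(\kappa^{7/2}),\tag{A5}$$
where $A=6T^{-2}\int_0^T\phi D\,dr\in[0,6/T]$.

**3. Nature's best response.** We show that the bracket in (A5) is at most $o(\kappa)$.

For $y_1,y_2,y_3\in[-1,1]$ we have $1-y_1y_3\le(1-y_1y_2)+(1-y_2y_3)$. By multilinearity it is enough to check this at the vertices. It is the triangle inequality known for indicator variograms (Lantuéjoul, 2002). Chaining it in steps of length $r$ gives, for $R\le T$,
$$D(R)\le e^{\rho T}\Big(\frac RrD(r)+D(R\bmod r)\Big).$$

Fix $n$, and let $0<r\le n\le T$. Integrate against $6\phi(R)/T^2$, using $\int_0^TR\phi(R)\,dR=T^2/6$:
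$$rA\le e^{\rho T}\Big(D(r)+\frac{12}T\int_0^nD\Big).$$
Multiply by $K(r)$ and integrate over $[0,n]$. Since $\int_0^nD\le K(n)^{-1}\int_0^\infty KD$,
$$A\int_0^nrK(r)\,dr\le e^{\rho T}\Big(1+\frac{12K_0}{TK(n)}\Big)\int_0^\infty KD\,dr.$$
The factor on the right tends to one. Hence the bracket in (A5) is at most
$$\frac6T\Big(\int_n^\infty rK(r)\,dr+o(1)\Big).$$
As $n$ is arbitrary, (ii) follows. ∎

### A.3 A stability estimate, and proof of Theorem 2(i)

Choose $b^*\in(b,2b)$ with $v(b^*)>0$, and let $N=[-b^*,b^*]$. Let $\hat v$ be the odd Lipschitz function defined as follows. It equals $v$ on $N$. Beyond $b^*$ it decreases with slope $-(c(b^*)-c(b))$ until it reaches zero, and then stays at zero.

Put $\hat h(y)=\int_0^y\hat v$ and $\varpi=c+\frac12\hat v'-c(b)$. Then $\hat h$ is bounded. The function $\varpi$ vanishes on $N$ and is bounded below by a positive constant outside $N$. Also,
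$$\ell\mp\hat v(y)\asymp(y\mp b)^2\wedge1.\tag{A6}$$

For any policy of finite cost, (A1) with $f=\hat h$ becomes
$$\rho J=c(b)-\rho\langle\hat h(X)\rangle+\langle\theta\hat v(X)\rangle+\mathcal E,\tag{A7}$$
where
$$\mathcal E=\langle\varpi(X)\rangle+\big\langle(\ell+\hat v(X))\,dL\big\rangle+\big\langle(\ell-\hat v(X))\,dU\big\rangle\in[0,\infty).$$
The policy $\xi^0$ has $\mathcal E=0$. From now on $Z$ denotes its cash balance, and $\Delta=|X-Z|\wedge1$.

**Lemma 3.** *For every adapted drift with $|\theta|\le\kappa$, and every policy of finite cost, $\langle\Delta^2\rangle\le C\mathcal E$.*

**Proof.** Let $F(y)=b^2y-y^3/3$, so that $F(b)-F(y)=(y-b)^2(y+2b)/3$. Take a smooth $\psi\ge0$ that equals one on $N$ and vanishes outside $[-2b,2b]$. Apply Itô's formula to $\Psi(X,Z)$, where
$$\Psi(y,z)=\psi(y)(y-z)\big(F(y)-F(z)\big).$$

Both arguments are driven by $Y$. For $X\in N$, the $dt$ term is therefore $-(X-Z)^2(1+\theta(X+Z))$, and $|\Psi|\le C(X-Z)^2$. For $X\notin N$, both are bounded.

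The reflection of $Z$ at $b$ has coefficient $\psi(X)(F(X)-F(b))\le0$. By symmetry, the coefficient at $-b$ is also non-positive.

The coefficient of $dU$ is $-\partial_y\Psi$. For $y\in N$ and $|z|\le b$, it equals
$$[F(b)-F(y)]-[F(b)-F(z)]-(y-z)(b^2-y^2).$$
This is at most
$$C(y-b)^2-\tfrac b3(z-b)^2+C|z-b|\,|y-b|\le C'(y-b)^2.$$
Outside $N$ the coefficient is bounded. By (A6), it is everywhere at most $C(\ell-\hat v(y))$. The coefficient of $dL$ is treated in the same way.

It follows that $(1-C\kappa)\langle(X-Z)^21_{X\in N}\rangle\le C\mathcal E$. Since $\langle1_{X\notin N}\rangle\le C\mathcal E$, the lemma is proved. ∎

For $\theta\equiv0$, (A7) and Lemma 3 give
$$\rho J(0,\xi)-\rho J(0,\xi^0)\ge\mathcal E-C\rho\sqrt{\mathcal E}\ge-C'\rho^2.$$
Together with (A4), in which now $D\equiv1$, this proves Theorem 2(i). ∎

### A.4 Proof of Theorem 2(iii)

**1. The prior.** Let $n=\lceil\log(1/\kappa)\rceil$, and divide time into epochs of length $nT$. Cut each epoch into spells by a grid of mesh $T$ with a uniformly distributed offset. On each spell, set $\theta=\pm\kappa$ by a fair coin. All offsets and coins are independent of one another and of $B$. Within an epoch this is the familiar random binary wave, and
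$$\mathsf E^\Pi[\theta_s\theta_t]=\kappa^2\phi(|t-s|).$$

Expectations now include the draw of $\theta$. The dates $t$ for which $t$ and $t+r$ lie in different epochs have discounted weight at most $r/(nT)$. Hence $\mathsf ED(r)\le(1+1/n)\,r/T$. Write $J(\xi)$ for the cost under $\Pi$. By (A4),
$$\rho J(\xi^0)\ge\Gamma_0+K_0\kappa^2-K_1\kappa^2/T-o(\kappa^3).\tag{A8}$$

**2. The posterior mean.** Let $m_t=\mathsf E[\theta_t\mid Y_s,\,s\le t]$, and let $t_0$ be the start of the current epoch. Put $\Xi=\int_{t_0}^t\theta\,dY$. Let $\mathsf E_\Pi$ denote integration over $\theta$ with the path $Y$ held fixed.

Epochs are independent, $\theta^2$ is constant, and the prior is symmetric. Bayes' formula therefore gives
$$m_t=\frac{\mathsf E_\Pi[\theta_t\sinh\Xi]}{\mathsf E_\Pi[\cosh\Xi]}.$$
Its linearization is $m^0_t=\mathsf E_\Pi[\theta_t\Xi]=\kappa^2\int_{t_0}^t\phi(t-s)\,dY_s$.

An epoch has at most $n+1$ spells, so
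$$|\Xi|\le\Xi^*:=2\kappa(n+1)\max_{t_0\le s\le t}|Y_s-Y_{t_0}|.$$
We have $|m_t-m_t^0|\le C\kappa(\Xi^*)^3$. For $\Xi^*\le1$ this is Taylor's formula. Otherwise it follows from $|m_t|\le\kappa$ and $|m^0_t|\le\kappa\Xi^*$. Thus $\|m_t-m^0_t\|_2=O(n^{9/2}\kappa^{5/2})$.

Moreover, $m^0=\mu$ except during the first $T$ units of each epoch. Those dates have discounted weight $O(1/n)$, and both processes are $O(\kappa^{3/2})$ in $L^2$. Finally, $|M-\mu|\le|\mu|^3/\kappa^2$. With (A2), this gives
$$\langle(m-M)^2\rangle=o(\kappa^3),\qquad\langle M^2\rangle=\kappa^4T/3+o(\kappa^3).\tag{A9}$$
Note also that $|M|\le\kappa$. By Itô's formula, $M$ has volatility at most $\kappa^2$ and a drift that is $O(\kappa^{5/2})$ in $L^2$.

**3. Two identities.** Fix a policy of finite cost; otherwise there is nothing to prove. Write $\approx$ for equality up to $o(1)(\mathcal E+\kappa^3)$. By Lemma 3, $\langle|e|\Delta\rangle\approx0$ whenever $\langle e^2\rangle=o(\kappa^3)$.

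Since $X$ and $Z$ are adapted to $Y$, we may replace $\theta$ by $m$ in (A7). Then (A9) yields
$$\rho J(\xi)-\rho J(\xi^0)\approx\mathcal E+\big\langle M\,(\hat v(X)-v(Z))\big\rangle.\tag{A10}$$

Choose compactly supported $C^2$ functions $g$ and $k$ such that, on $N$,
$$g'(y)=2\int_y^bv,\qquad k'(y)=y/b.$$

Apply Itô's formula to $M(g(X)-g(Z))$. The reflection of $Z$ drops out because $g'(\pm b)=0$. The second derivatives contribute $-M(\hat v(X)-v(Z))+O(\kappa1_{X\notin N})$. All other $dt$ terms are bounded by $|e|\Delta$ with $\langle e^2\rangle=O(\kappa^4)$. Therefore
$$\big\langle M(\hat v(X)-v(Z))\big\rangle\approx\langle Mg'(X)\,d\xi\rangle.\tag{A11}$$

Next apply Itô's formula to $M^2k(X)$. The second derivative contributes $M^2/(2b)+O(\kappa^21_{X\notin N})$. All other $dt$ terms have mean $O(\kappa^{7/2})$. Therefore
$$\langle M^2k'(X)\,d\xi\rangle+\frac1{2b}\langle M^2\rangle\approx0.\tag{A12}$$
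By (A6), $1\le\pm2k'+C(\ell\mp\hat v)$. So (A12) also implies
$$\langle M^2|d\xi|\rangle\le C\kappa^3+o(1)\,\mathcal E.\tag{A13}$$

**4. Completing the square.** Insert (A11) into (A10), and subtract $2bG$ times (A12). This gives
$$\rho J(\xi)-\rho J(\xi^0)\approx\langle\varpi(X)\rangle+\langle q_+\,dU\rangle+\langle q_-\,dL\rangle-G\langle M^2\rangle,$$
where
$$q_\pm=\ell\mp\big[\hat v(X)+Mg'(X)-2bG\,M^2k'(X)\big].$$

For $y=X\mp b$ near zero, Taylor's formula and the relations $\ell=c'(b)\chi$ and $2bG=c'(b)\chi^2$ give
$$q_\pm=c'(b)(y+\chi M)^2+O(|y|^3+|M|^3).$$
When $|y|$ is bounded away from zero, $q_\pm$ is bounded below by a positive constant, by (A6). Hence, for some $c_1\in(0,1]$ and all values of $X$,
$$q_\pm\ge c_1d_\pm^2-C|M|^3.$$
The cubic term is negligible by (A13), since $|M|\le\kappa$.

Put $\mathcal R'=\mathcal R+\langle\varpi(X)\rangle$. We have shown that
$$\rho J(\xi)-\rho J(\xi^0)\ge c_1\mathcal R'-G\langle M^2\rangle-o(1)(\mathcal E+\kappa^3).$$
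By (A6), $\ell\mp\hat v(X)\le C(d_\pm^2+M^2)$. With (A13), this gives $\mathcal E\le C(\mathcal R'+\kappa^3)$. The error involving $\mathcal E$ can therefore be absorbed. Using (A8) and (A9),
$$\rho J(\xi)\ge\Gamma_0+K_0\kappa^2-\frac{K_1\kappa^2}T-\frac{G\kappa^4T}3+\frac{c_1}2\mathcal R-o(\kappa^3).$$
Each of the two terms involving $T$ equals $\sqrt{GK_1/3}\,\kappa^3$. This proves (iii). ∎

### A.5 Proof of Proposition 2

(a) For any adapted drift with $|\theta|\le\kappa$, formula (A3) gives $\langle|v(Z)|\rangle=\overline{|v|}+O(\kappa)$. Applying (A7) to $\xi^0$ yields the upper bound.

For the lower bound, let nature choose $\theta_t=\kappa\,\mathrm{sgn}(Z_t)$. By (A7) and Lemma 3, every policy of finite cost satisfies
$$\rho J\ge c(b)+\kappa\langle|v(Z)|\rangle-C\kappa\sqrt{\mathcal E}+\mathcal E-C\rho\ge c(b)+\kappa\,\overline{|v|}-C'\kappa^2.$$

(b) Let $X$ be the balance under $\xi^{-b',b'}$. The process $\tilde Z=(b/b')X$ satisfies the hypotheses of Lemma 2 with $\nu=b/b'$ and $\eta=O(\kappa^2)$. The difference $v(X)-v(\tilde Z)$ is an odd function of $\tilde Z$ of size $O(\kappa)$, so its mean is $O(\kappa^2)$. Hence
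$$\langle\theta v(X)\rangle=\kappa^2\int_0^\infty K(1-D)\,dr+O(\kappa^3),\qquad\rho\langle h(X)\rangle=\rho\overline h+O(\kappa^3).$$
Itô's formula for $X^2$ gives $\langle|d\xi|\rangle=1/(2b)+O(\kappa)$. Also, $\ell-v(b')=c'(b)(b-b')^2+O(\kappa^3)$. Substituting into (A1) with $f=h$ and subtracting (A4) proves the claim. ∎
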